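# Beyond Nesterov's Constant in the Mirror Descent Setup: A Faster Unified Method and a Matching Lower Bound in the Drori–Teboulle Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Yang described Nesterov acceleration for convex and strongly convex functions by a single hyperbolic rate. In Euclidean spaces, optimized gradient methods beat this rate by a constant speed factor. For arbitrary norms, to our knowledge, no improvement of Nesterov's constant has been available. We give one. For unconstrained smooth problems in any finite-dimensional normed space, with strong convexity measured relative to the mirror map, an explicit method follows the unified rate $1.047$ times faster as the iteration count and the condition number grow. For convex functions, it lowers the leading constant from $4$ to less than $3.648$. We then determine how far such improvements can go in the Drori–Teboulle relaxation, which constrains only consecutive oracle answers and their relation to the minimizer. For deterministic methods in this model, in the continuous-time limit, the minimax rate is exactly the unified rate sped up by a factor $\gamma_*$ that does not depend on the strong convexity parameter. We identify $\gamma_*$ through a martingale inequality and prove $1.047<\gamma_*\le\sqrt{\log 5}<1.269$. The lower bound concerns the relaxed model, whereas the upper bounds also hold for the usual gradient oracle.

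**Keywords:** mirror descent, acceleration, lower bounds, martingale inequalities

## 1 Introduction

Our subject is the problem

$$\min_{x\in E} f(x),$$

where $(E,\|\cdot\|)$ is a finite-dimensional normed space and $f$ is convex and $L$-smooth with a minimizer $x^*$. We are given a starting point $x_0$ and a differentiable $1$-strongly convex function $h:E\to\mathbb R$. We call $(E,\|\cdot\|,h,x_0)$ a *geometry*. We assume that $f-\mu h$ is convex for a known $\mu\ge0$, and we write $s=1/L$ and $D=D_h(x^*,x_0)$.

**The unified rate.** Kim and Yang (2023) obtained dynamics and algorithms whose guarantees are continuous in $\mu$. Their rates are governed by

$$\mathcal A(t)=\frac{t^2}{4}\operatorname{sinhc}^2\Big(\frac{\sqrt\mu}{2}t\Big),\qquad \operatorname{sinhc}x=\frac{\sinh x}{x}.$$

Their flow has error at most $D/\mathcal A(t)$, and one iteration advances time by about $\sqrt s$. To compare methods, we say that a guarantee has *speed factor* $\gamma$ if it reads

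$$f(y_N)-f(x^*)\le \frac{D}{\mathcal A\big((\gamma-o(1))N\sqrt s\big)}\qquad\text{as }N\to\infty\text{ and }\mu s\to0. \tag{1}$$

For $\mu=0$, the bound is asymptotic to $4LD/(\gamma N)^2$. For $\mu>0$, it eventually decays like $\exp(-(\gamma-o(1))\sqrt{\mu s}\,N)$. The unified Nesterov method has $\gamma=1$.

### 1.1 Gaps between Euclidean and non-Euclidean cases

For $h=\frac12\|\cdot\|_2^2$, the optimized gradient method (OGM) has $\gamma=\sqrt2$ when $\mu=0$ (Kim and Fessler, 2016). In the regime of linear convergence, the factor rises to $2$ (Van Scoy et al., 2018; Taylor and Drori, 2023). These proofs expand a squared difference of gradients by means of an inner product. A general norm admits no such expansion.

> *Question I. Is a speed factor larger than one attainable in every geometry?*

> *Question II. In the worst geometry, does the best guarantee have the hyperbolic form (1), with a single speed factor for all $\mu$?*

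### 1.2 Contributions

We answer Question I affirmatively. We also answer Question II affirmatively for the relaxed model from which OGM was derived. Both answers rest on the best constant $\theta_*$ in a martingale inequality.

- We prove that $1/\log5\le\theta_*\le\theta_0$, where
$$\theta_0=\tfrac34(1-e^{-2})(1+3e^{-2})=0.9117\ldots$$
The upper bound comes from an explicit prediction rule, and the lower bound from a function on a tree (Section 3).
- We construct a method with speed factor $\gamma_*=\theta_*^{-1/2}$ in every geometry, and an explicit method with speed factor $\theta_0^{-1/2}>1.047$ (Section 4).
- We prove that no deterministic method has a speed factor above $\gamma_*$ for all geometries in the relaxed model. This holds in the continuous-time limit, for every $\mu\ge0$ and every time horizon (Section 5).

| Setting | Speed factor |
|---|---|
| Unified Nesterov method | $1$ |
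| Euclidean space, optimal | $\sqrt2$ for $\mu=0$; $2$ in the linear regime |
| Any geometry, explicit method (Corollary 5) | $\theta_0^{-1/2}=1.047\ldots$ |
| Worst geometry, relaxed model, optimal (Theorem 7) | $\gamma_*\in(1.047,\,1.269)$ for all $\mu$ |

*Table 1: Speed factors in the sense of (1).*

**What is not proved.** We do not compute $\theta_*$ exactly. Moreover, the oracle answers in our lower bound need not come from a single smooth function. A proof that uses further inequalities might therefore exceed $\gamma_*$ for the usual gradient oracle.

### 1.3 Related work

Nesterov (2005) proved a bound with leading term $4LD/N^2$ for general norms. The variants of Tseng (2008), Allen-Zhu and Orecchia (2017), and Kim et al. (2023) retain this constant. Park et al. (2023) obtained the factor $\sqrt2$ within linear coupling for quadratic norms.

Drori and Teboulle (2014) introduced the relaxation studied here. For convex functions on high-dimensional Euclidean spaces, it yields the true minimax risk (Drori, 2017). The Euclidean strongly convex problem has since been solved exactly as well (Drori and Taylor, 2022; Drori, 2026).

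We borrow several ideas. Regret bounds in terms of gradient variation are due to Chiang et al. (2012) and Rakhlin and Sridharan (2013). Wang and Abernethy (2018) and Cutkosky (2019) converted such bounds into accelerated methods. The equivalence of regret bounds and martingale inequalities is Burkholder's method (see Foster et al., 2018). Our tree function is modeled on the dilated regularizers of Hoda et al. (2010). Our adversary uses the resisting oracle of Nemirovski and Yudin (1983), with fresh directions and decreasing offsets as in Drori (2017). As in Dragomir et al. (2022), the mirror map is part of the hard instance.

## 2 Preliminaries

### 2.1 Convex analysis

We write $\|\cdot\|_*$ for the dual norm and $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We use two standard facts. First, a closed proper convex function is $c$-strongly convex if and only if its conjugate is $(1/c)$-smooth. Second, every convex $L$-smooth function on $E$ satisfies

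$$D_f(x,y)\ge\frac1{2L}\|\nabla f(x)-\nabla f(y)\|_*^2. \tag{2}$$

For $g\in E^*$, let $g^\#\in E$ be a subgradient of $\frac12\|\cdot\|_*^2$ at $g$. Then $-g^\#$ is a steepest descent direction, and

$$\tfrac12\|g\|_*^2\le\tfrac12\|g'-g\|_*^2+\langle g',g^\#\rangle\qquad\text{for all }g'\in E^*. \tag{3}$$

### 2.2 Hyperbolic functions

Put $v(t)=\tanh(\sqrt\mu\,t/2)/\sqrt\mu$, with $v(t)=t/2$ if $\mu=0$. Direct computation gives

$$\dot{\mathcal A}=\sqrt{\mathcal A(1+\mu\mathcal A)},\qquad \dot v=\tfrac12(1-\mu v^2),\qquad \frac1{\mathcal A}=\frac1{v^2}-\mu. \tag{4}$$

### 2.3 The relaxed model

A deterministic method knows the geometry and the numbers $s,\mu,N$. It selects points $y_0,\dots,y_N$, each as an arbitrary function of the earlier answers, and receives an answer $(f_k,g_k)\in\mathbb R\times E^*$ at $y_k$. The answers are *consistent* with a pair $(x^*,f^*)$ if

$$f_{k-1}\ge f_k+\langle g_k,y_{k-1}-y_k\rangle+\tfrac s2\|g_k-g_{k-1}\|_*^2,\qquad 1\le k\le N, \tag{5a}$$

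$$f^*\ge f_k+\langle g_k,x^*-y_k\rangle+\max\big\{\mu D_h(x^*,y_k),\ \tfrac s2\|g_k\|_*^2\big\},\qquad 0\le k\le N. \tag{5b}$$

For $\mu=0$ and a Euclidean norm, these are the inequalities that Drori and Teboulle (2014) retain. The *relaxed minimax risk* is

$$\mathcal R_N(s,\mu)=\sup_{\text{geometry}}\ \inf_{\text{method}}\ \sup\big\{f_N-f^*:\ \text{(5) holds and }D_h(x^*,x_0)\le1\big\}.$$

By (2) and the convexity of $f-\mu h$, true values and gradients satisfy (5). Hence upper bounds in this model apply to the usual oracle. Conversely, a lower bound on $\mathcal R_N$ limits every guarantee that can be derived from (5).

The analysis of OGM is of this kind. So is that of the unified Nesterov method: its descent and convexity inequalities add up to a consequence of (3) and (5a).

## 3 A Martingale Constant

Let $\theta_*$ be the least $\theta$ such that

$$\mathbb E\,\psi\Big(\sum_{k=1}^n d_k\Big)-\psi(0)\le\frac\theta2\sum_{k=1}^{n+1}\mathbb E\|d_k-d_{k-1}\|_*^2 \tag{6}$$

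for every finite-dimensional normed space $E^*$, every convex $1$-smooth $\psi:E^*\to\mathbb R$, and every martingale difference sequence $d_1,\dots,d_n$ with finitely many values. Here and below, $d_0=d_{n+1}=0$.

**Theorem 1.** *We have $1/\log5\le\theta_*\le\theta_0$.*

The lower bound is proved in Appendix A.3. For the upper bound we use a deterministic version of (6). Given $\psi$, $n$ and $\zeta\in E^*$, a *$\theta$-predictor* is a sequence of maps $z_k=z_k(d_1,\dots,d_{k-1})\in E$ such that

$$\psi\Big(\zeta+\sum_{k=1}^nd_k\Big)-\psi(\zeta)-\sum_{k=1}^n\langle d_k,z_k\rangle\le\frac\theta2\sum_{k=1}^{n+1}\|d_k-d_{k-1}\|_*^2 \tag{7}$$

for all $d_1,\dots,d_n\in E^*$. Taking expectations in (7) with $\zeta=0$ gives (6). We write $\zeta_k=\zeta+\sum_{j<k}d_j$.

**Proposition 2.** *Let $\psi$ be convex and $1$-smooth, and put $r=e^{-2}$ and $m=(1-r)/2$. The following rule, for $k\ge0$, is a $\theta_0$-predictor:*

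$$\begin{aligned}z_{k+1}={}&\int_0^2e^{-a}\,\nabla\psi\big(\zeta_k+m(1+a)d_k\big)\,da+r\,\nabla\psi(\zeta_k+3md_k)\\&+(1-m)\big(\nabla\psi(\zeta_{k+1})-\nabla\psi(\zeta_k)\big)+\frac{m(1+11r)}2\,d_k^\#.\end{aligned} \tag{8}$$

Appendix A.1 contains the proof. Its idea is to apply smoothness along $d_{k+1}-d_k$ at a continuum of base points. This prevents $\psi$ from having full curvature along both $d_k$ and $d_{k+1}$, and it replaces the Euclidean expansion of the square.

**Proposition 3.** *For every convex $1$-smooth $\psi$, every $\zeta$ and every $n$, a $\theta_*$-predictor exists.*

Appendix A.2 gives the standard backward induction.

**Recovering the known constants.** By smoothness and (3), the rule $z_k=\nabla\psi(\zeta_k)+d_{k-1}^\#$ is a $1$-predictor. For $\psi=\frac12\|\cdot\|_2^2$, the rule $z_k=\zeta_k+\frac12d_{k-1}$ gives equality in (7) with $\theta=\frac12$. In the next section, these rules yield the speed factors of Nesterov's method and of OGM, respectively.

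## 4 A Faster Unified Method for Arbitrary Norms

**Proposed algorithm.** Let $\psi=h^*$. Fix $\theta\in[\theta_*,1]$ and an integer $J\ge5$. The state of the method consists of the last query point, a weight $A>0$, and a dual point $\zeta$. The method first queries $y_0=x_0$ and $y_1=x_0-sg_0^\#$, and sets

$$A=s,\qquad \zeta=\nabla h(x_0)-\frac{s}{1+\mu s}\,g_0.$$

It then runs in epochs of $J$ queries. Within an epoch we restart the indices, so that $y_0$ is the last point queried before it. Put $A_0=A$, $S=1+\mu A$ and $a_0=0$. Take a $\theta$-predictor $(z_k)$ for $\psi$, $\zeta$ and $n=J-1$. For $k=1,\dots,J$, compute

$$\begin{aligned}
b_k&=\sqrt{sSA_{k-1}/\theta},\qquad a_k=\begin{cases}(a_{k-1}+b_k)/2,&k<J,\\0,&k=J,\end{cases}\qquad A_k=A_{k-1}+a_k,\\
\lambda_k&=\frac{|a_k-a_{k-1}|}{b_k},\qquad y_k=\frac{A_{k-1}\big(y_{k-1}-s\lambda_kg_{k-1}^\#\big)+a_kz_k}{A_k},\qquad d_k=-\frac{a_k}{S}\,g_k.
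\end{aligned} \tag{9}$$

No prediction is needed for $k=J$. The next epoch starts from $y_J$, with

$$A\leftarrow A_J,\qquad \zeta\leftarrow\frac{S\zeta+\sum_{k=1}^Ja_k\big(\mu\nabla h(y_k)-g_k\big)}{1+\mu A_J}.$$

When fewer than $J$ queries remain, the method repeats its last point.

Each iteration uses one gradient of $f$, and neither function values nor $D$ are needed. With the rule (8), the method is explicit. Its additional work is a one-dimensional integral of the mirror map $\nabla h^*$ per iteration.

**Convergence analysis.** We use the Lyapunov function of Kim and Yang (2023).

**Theorem 4.** *Suppose that the answers satisfy (5), and let $f_{\rm last}$ be the value returned at the last query point. The energy*

$$\mathcal E=(1+\mu A)\,D_h\big(x^*,\nabla h^*(\zeta)\big)+A\,(f_{\rm last}-f^*)$$

*is at most $D$ after initialization and does not increase over an epoch.*

The proof is in Appendix B.1. Estimating the growth of $A$ (Appendix B.2) gives the rate.

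**Corollary 5.** *Suppose that the answers satisfy (5), that $\mu s\le1/(4J^4)$, and that $N>3J^3$. Then, in every geometry,*

$$f_N-f^*\le\frac{D}{\mathcal A\big((1-3/J)(N-3J^3)\sqrt{s/\theta}\big)}.$$

*In particular, for convex $L$-smooth $f$, the choices $\mu=0$, $\theta=\theta_0$ and $J=\lfloor N^{1/4}\rfloor$ give*

$$f(y_N)-f(x^*)\le\big(4\theta_0+O(N^{-1/4})\big)\frac{LD}{N^2},\qquad 4\theta_0<3.648,$$

*with an absolute implied constant.*

## 5 A Matching Lower Bound

We now turn any martingale that violates (6) into an adversary. The adversary runs through a fixed number of stages, each supplied by the following lemma.

**Lemma 6.** *Let $0<\theta<\theta_*$ and $0<\delta<1$. There is a constant $K$ such that, for every sufficiently large integer $w$, there are a geometry and a strategy with the following properties. The function $h$ is $K$-smooth, and $h(0)=0=\min h$. In each round $k=1,\dots,w$, the strategy is shown two points of $E$ and returns $p_k\in E^*$ vanishing at both. It then returns $u\in E$ and a functional $\xi\in E^*$ vanishing at the last two points. These satisfy*

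$$\tfrac12\|p_k-p_{k-1}\|_*^2\le\frac{w}{4\theta}\ \ (k\ge2),\qquad \|p_k\|_*^2\le Kw,\qquad\|\xi\|_*\le K, \tag{10a}$$

$$h(u)\le1,\qquad\langle p_k,u\rangle\ge1-\delta, \tag{10b}$$

$$\langle\xi,u\rangle\ge1-\delta,\qquad h\ge\langle\xi,\cdot\rangle-\delta. \tag{10c}$$

The construction is given in Appendix C.1. Property (10c) is what handles $\mu>0$. It says that one affine minorant of $h$ is almost tight at both $0$ and $u$, which is impossible for a quadratic $h$ when $\delta$ is small. The adversary uses this minorant to cancel the contribution of a completed stage to $\mu h$.

**Theorem 7.** *For every $\mu\ge0$ and $T>0$, the relaxed minimax risk satisfies*

$$\lim_{s\to0}\mathcal R_{\lfloor T/\sqrt s\rfloor}(s,\mu)=\frac1{\mathcal A(\gamma_*T)},\qquad\text{where}\quad 1.047<\gamma_*=\theta_*^{-1/2}\le\sqrt{\log5}.$$

The upper bound follows from Corollary 5 with $\theta=\theta_*$, by letting $s\to0$ and then $J\to\infty$. The lower bound is proved in Appendix C.2.

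**Comparison with the Euclidean case.** Since $\sqrt{\log5}<\sqrt2$, the inequalities behind OGM cannot give its constant for all norms, whatever the deterministic method. In the linear regime, they cannot give the Euclidean factor $2$ either. The answers constructed in Appendix C.2 also satisfy the analogue of (5a) for $f-\mu h$. Adding that inequality to the model therefore leaves Theorem 7 unchanged.

## 6 Conclusions

The unified rate of Kim and Yang can be sped up by a factor of at least $1.047$ in every unconstrained mirror descent setup, asymptotically in the iteration count and the condition number. In the relaxed model and the continuous-time limit, a constant speed-up is the only improvement available to deterministic methods: the hyperbolic profile is exact for every $\mu$. Two problems remain open here. One is to compute $\theta_*$. The other is to decide whether the relaxation loses anything against the usual gradient oracle in general norms.

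## Appendix A. The Martingale Constant

### A.1 Proof of Proposition 2

Put $P_k=\psi(\zeta_k+md_k)$, so that $P_0=\psi(\zeta)$ and $P_{n+1}=\psi(\zeta+\sum_kd_k)$. Let

$$\sigma_k=\frac{m^2}2\|d_{k+1}-d_k\|_*^2,\qquad \nu_k=\frac{m^2}2\|d_k\|_*^2.$$

Fix $k\in\{0,\dots,n\}$ and define

$$\Psi(a,b)=\psi(\zeta_k+ma\,d_k+mb\,d_{k+1}),\qquad u(a)=\Psi(a,0),\qquad \ell(a)=m\langle d_{k+1},\nabla\psi(\zeta_k+ma\,d_k)\rangle.$$

Then $u(1)=P_k$ and $\Psi(1/m,1)=P_{k+1}$. For $a\in[0,2]$, we have

$$\Psi(a,1)\le u(1+a)-u'(1+a)+\ell(1+a)+\sigma_k, \tag{11a}$$

$$\tfrac a2\Psi(2,1)+\big(1-\tfrac a2\big)\Psi(0,1)\le\Psi(a,1)+a(2-a)\nu_k, \tag{11b}$$

$$\Psi(0,1)\ge u(0)+\ell(0)\ge u(1)-u'(0)-\nu_k+\ell(0), \tag{11c}$$

$$\Psi(3,1)\le u(3)+\ell(3)+\nu_{k+1}. \tag{11d}$$

Inequality (11a) is smoothness from $(1+a,0)$ in the direction $(-1,1)$. Inequality (11b) is concavity of $a\mapsto\Psi(a,1)-\nu_ka^2$. The first step of (11c) is convexity, while its second step and (11d) are smoothness.

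We integrate against $e^{-a}\,da$ on $[0,2]$. The integrals of $1$, $a/2$, $1-a/2$ and $a(2-a)$ are $1-r$, $(1-3r)/2$, $1-m$ and $4r$, respectively. Moreover,

$$\int_0^2e^{-a}\big(u(1+a)-u'(1+a)\big)\,da=u(1)-r\,u(3).$$

Thus (11a) and (11b) give

$$\frac{1-3r}2\Psi(2,1)+(1-m)\Psi(0,1)+r\,u(3)\le u(1)+\int_0^2e^{-a}\ell(1+a)\,da+(1-r)\sigma_k+4r\nu_k.$$

The weights $(1-3r)/2$ and $r$ sum to $m$, and $2\cdot\frac{1-3r}2+3r=1$. By convexity,

$$mP_{k+1}=m\Psi(1/m,1)\le\frac{1-3r}2\Psi(2,1)+r\,\Psi(3,1).$$

Combining the last two displays with (11c) and (11d), we obtain

$$\begin{aligned}m(P_{k+1}-P_k)\le{}&\int_0^2e^{-a}\ell(1+a)\,da+r\ell(3)+(1-m)\big(u'(0)-\ell(0)\big)\\&+(1-r)\sigma_k+(4r+1-m)\nu_k+r\nu_{k+1}.\end{aligned}$$

Now sum over $k=0,\dots,n$. Since $d_0=d_{n+1}=0$, we may shift the index in $u'(0)=m\langle d_k,\nabla\psi(\zeta_k)\rangle$ from $k$ to $k+1$. For the same reason, the $\nu$-terms add up to $\frac{1+11r}2\sum_{k=0}^n\nu_k$. By (3), we have $\nu_k\le\sigma_k+m^2\langle d_{k+1},d_k^\#\rangle$.

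After division by $m$, the vector paired with $d_{k+1}$ is exactly (8). The coefficient of $\frac12\|d_{k+1}-d_k\|_*^2$ is

$$m\Big(1-r+\frac{1+11r}2\Big)=\frac34(1-r)(1+3r)=\theta_0.$$

This proves (7). ∎

### A.2 Proof of Proposition 3

Define

$$V_n(d_1,\dots,d_n)=\psi\Big(\zeta+\sum_kd_k\Big)-\psi(\zeta)-\frac{\theta_*}2\sum_{k=1}^{n+1}\|d_k-d_{k-1}\|_*^2.$$

Recursively, let $V_{k-1}(d_{<k})=\sup\mathbb E\,V_k(d_{<k},X)$, where $X$ ranges over centered random vectors with finitely many values. These functions take values in $(-\infty,\infty]$. Inequality (6), applied to $\psi(\zeta+\cdot)$, says that $V_0\le0$.

Suppose that $V_{k-1}(d_{<k})$ is finite. The concave envelope of $V_k(d_{<k},\cdot)$ is nowhere $-\infty$ and equals $V_{k-1}(d_{<k})$ at the origin. It is therefore finite everywhere and has a supergradient $z_k$ at the origin. Hence

$$V_k(d_{\le k})\le V_{k-1}(d_{<k})+\langle d_k,z_k\rangle<\infty.$$

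Induction gives $V_n\le\sum_k\langle d_k,z_k\rangle$, which is (7). ∎

### A.3 Proof of the lower bound in Theorem 1

**A function on a tree.** Let $\varphi(x)=0$ for $x\le0$, and let

$$\varphi(x)=\frac12\log\frac{e^{5x/2}+4}5-\frac x4\qquad\text{for }x\ge0.$$

This function is convex and nonnegative, with a Lipschitz derivative taking values in $[0,1)$. It satisfies

$$\varphi(x)\ge x-\tfrac12\log5,\qquad \varphi''\le\omega(\varphi')\ \text{ away from }0,\qquad \omega(q):=\tfrac12(1-q)+2q(1-q).$$

Indeed, for $x>0$ we have $\varphi'=(e^{5x/2}-1)/(e^{5x/2}+4)$ and $\varphi''=\omega(\varphi')$.

Let $\mathcal T$ be the set of non-root nodes of the $M$-ary tree of depth $n$. For $\zeta\in\mathbb R^{\mathcal T}$, define recursively

$$\Psi_v(\zeta)=\varphi\Big(\zeta_v+\sum_{c\text{ child of }v}\Psi_c(\zeta)\Big),\qquad \psi_0=\sum_{v\text{ of depth }1}\Psi_v.$$

Then $\psi_0$ is convex and nonnegative, vanishes at $0$, and has a locally Lipschitz gradient. For every branch $v_1,\dots,v_n$,

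$$\psi_0(\zeta)\ge\sum_k\zeta_{v_k}-\frac n2\log5. \tag{12}$$

**Its curvature.** Let $\mathcal K$ consist of the vectors $\pm e_v$ and $\pm(e_v-e_c)$, where $c$ is a child of $v$. We claim that $\nabla^2\psi_0[d,d]\le1$ almost everywhere for $d\in\mathcal K$.

Almost everywhere, no argument of $\varphi$ vanishes. At such a point, fix a branch, and let $q_k$ and $\varphi''_k$ be the first and second derivatives of $\varphi$ at the node $v_k$. Put $\pi_k=q_1\cdots q_k$ and $Q_k=\partial^2\psi_0/\partial\zeta_{v_k}^2$, with $\pi_0=1$ and $Q_0=0$. The chain rule gives

$$Q_k=q_k^2Q_{k-1}+\pi_{k-1}\varphi_k''.$$

It also shows that the second derivative along $e_{v_{k-1}}-e_{v_k}$ is $(1-q_k)^2Q_{k-1}+\pi_{k-1}\varphi''_k$.

For $q,\pi\in[0,1]$ and $y=\pi(1-q)$, direct expansion gives

$$\omega(q\pi)-q^2\omega(\pi)-\pi\omega(q)=\tfrac12(1-q^2)(1-\pi)\ge0,$$

$$(1-q)^2\omega(\pi)+\pi\omega(q)=\tfrac12(1-q)(1-q+q\pi)+2y(1-y)\le1.$$

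The first line yields $Q_k\le\omega(\pi_k)\le1$ by induction. The second line then proves the claim.

**The norm.** Fix $\eta>0$, let $|\cdot|$ be the Euclidean norm, and set

$$\psi(\zeta)=\min_{\zeta'}\Big\{\psi_0(\zeta')+\frac{|\zeta-\zeta'|^2}{2\eta}\Big\}.$$

Infimal convolution preserves upper bounds on second differences. Hence $\nabla^2\psi[d,d]\le1$ almost everywhere whenever $d\in\mathcal K$ or $|d|\le\sqrt\eta$. Since $\nabla^2\psi$ is positive semidefinite, the bound extends to the convex hull of these two sets. Take this hull as the unit ball of $\|\cdot\|_*$. Then $\psi$ is convex and $1$-smooth, and $\psi(0)=0$. It satisfies (12) with the additional term $-n\eta/2$ on the right.

**The martingale.** Choose a branch uniformly at random. Let $\bar e_k$ be the average of $e_c$ over the $M$ children $c$ of the parent of $v_k$. With $t=\log5$, the vectors $d_k=t(e_{v_k}-\bar e_k)$ are martingale differences. Since $|\bar e_k|=M^{-1/2}$, we have $\|d_k-d_{k-1}\|_*\le t(1+2/\sqrt{\eta M})$. Therefore (6) gives

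$$n\Big(t-\frac tM-\frac t2-\frac\eta2\Big)\le\frac{\theta_*}2(n+1)\,t^2\Big(1+\frac2{\sqrt{\eta M}}\Big)^2.$$

Letting $M\to\infty$, then $\eta\to0$, and then $n\to\infty$, we obtain $\theta_*\ge1/t$. ∎

## Appendix B. Analysis of the Method

### B.1 Proof of Theorem 4

We may assume that $f^*=0$. The function

$$\Delta(\zeta)=h(x^*)+\psi(\zeta)-\langle\zeta,x^*\rangle=D_h\big(x^*,\nabla\psi(\zeta)\big)$$

is convex and $1$-smooth, and $\Delta(\nabla h(y))=D_h(x^*,y)$.

**Initialization.** By (5a) and (3), we have $f_1\le f_0-\frac s2\|g_0\|_*^2$. By smoothness of $\Delta$,

$$(1+\mu s)\Delta(\zeta)\le(1+\mu s)D+s\langle g_0,x^*-x_0\rangle+\tfrac{s^2}2\|g_0\|_*^2.$$

Adding $sf_1$ and using (5b) with $k=0$ gives $\mathcal E\le D$.

**One epoch.** The sequence $(b_k)$ is nondecreasing. By induction, $a_{k-1}\le a_k\le b_k$ for $k<J$. It follows that $a_k/b_k+\lambda_k\le1$ for all $k\le J$. Write

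$$a_kg_k-a_{k-1}g_{k-1}=a_k(g_k-g_{k-1})+(a_k-a_{k-1})g_{k-1}.$$

Convexity of the squared norm, followed by (3), gives

$$\begin{aligned}\frac{\theta S}2\|d_k-d_{k-1}\|_*^2&\le\frac{\theta b_k^2}{2S}\Big((1-\lambda_k)\|g_k-g_{k-1}\|_*^2+\lambda_k\|g_{k-1}\|_*^2\Big)\\&\le sA_{k-1}\Big(\tfrac12\|g_k-g_{k-1}\|_*^2+\lambda_k\langle g_k,g_{k-1}^\#\rangle\Big).\end{aligned}$$

Next, add $A_{k-1}$ times (5a) to $a_k$ times (5b), and insert the definition of $y_k$:

$$\begin{aligned}&A_kf_k-A_{k-1}f_{k-1}+\mu a_kD_h(x^*,y_k)\\&\qquad\le a_k\langle g_k,z_k-x^*\rangle-sA_{k-1}\Big(\tfrac12\|g_k-g_{k-1}\|_*^2+\lambda_k\langle g_k,g_{k-1}^\#\rangle\Big)\\&\qquad\le S\Big(\langle d_k,x^*-z_k\rangle-\frac\theta2\|d_k-d_{k-1}\|_*^2\Big).\end{aligned}$$

Since $d_0=d_J=0$, we can sum over $k$ and apply (7):

$$A_Jf_J+S\,\Delta\Big(\zeta+\sum_kd_k\Big)+\sum_k\mu a_k\,\Delta(\nabla h(y_k))\le A_0f_0+S\,\Delta(\zeta).$$

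The weights of the $\Delta$-terms on the left sum to $1+\mu A_J$. The weighted mean of their arguments is the updated $\zeta$. Jensen's inequality completes the proof. ∎

### B.2 Proof of Corollary 5

In each epoch, $a_k\ge(1-2^{-k})b_1$ for $k<J$. Thus $A$ grows by at least $\beta:=(J-2)b_1$. Since $\theta\le1$ and $A_0\ge s$, we have $\beta\ge3\sqrt{sA_0}\ge2\sqrt{sA_0}+s$. Hence $\sqrt{A/s}$ grows by at least $1$ per epoch, and $A\ge4J^4s$ after $2J^2$ epochs.

In each later epoch, using $\theta\ge\frac12$, we obtain

$$\beta/A_0\le J\sqrt{2s(1/A_0+\mu)}\le1/J.$$

By (4), the time $\mathcal A^{-1}(A)$ then advances by at least

$$\int_{A_0}^{A_0+\beta}\frac{dA}{\sqrt{A(1+\mu A)}}\ge\frac{\beta}{(1+\beta/A_0)\sqrt{A_0S}}\ge\Big(1-\frac3J\Big)J\sqrt{s/\theta}.$$

At least $(N-3J^3)/J$ of these later epochs are completed. By (5a), repeating the last point cannot increase the returned value. Theorem 4 gives $f_N-f^*\le D/A$, and the result follows. ∎

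## Appendix C. The Lower Bound

### C.1 Proof of Lemma 6

**A violating martingale.** Fix $\theta_1\in(\theta,\theta_*)$ and $\varepsilon\in(0,\delta)$ with $(1+6\varepsilon)\theta<\theta_1$. Choose $\psi$ and $d_1,\dots,d_n$ on a space $X^*$ that violate (6) with the constant $\theta_1$. After subtracting an affine function, we have $\psi(0)=0=\min\psi$.

The conjugate $\chi=\psi^*$ is $1$-strongly convex on $X$, may take the value $+\infty$, and satisfies $\chi(0)=0=\min\chi$. Put

$$U=\nabla\psi\Big(\sum_ld_l\Big),\qquad P=\sum_l\mathbb E\langle d_l,U\rangle,\qquad H=\mathbb E\chi(U),\qquad V=\frac12\sum_{l=1}^{n+1}\mathbb E\|d_l-d_{l-1}\|_*^2.$$

Fenchel's equality gives $P-H>\theta_1V$. We have $H>0$, since otherwise $U=0$ and $P=0$. Consequently,

$$P^2>4\theta_1HV. \tag{13}$$

We may write $d_l=d_l(\omega_1,\dots,\omega_l)$ with independent, finitely valued $\omega_l$ and $\mathbb E[d_l\mid\omega_1,\dots,\omega_{l-1}]=0$. To do so, let $\omega_l$ list one draw of $d_l$ for each possible history.

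Take independent copies $\omega_{l,i}$, $1\le i\le M$, where $M$ will be chosen last. A word $I=(i_1,\dots,i_n)$ defines copies $d_l^I$ and $U^I$ through $(\omega_{1,i_1},\dots,\omega_{n,i_n})$. The vector $d_l^I$ depends only on the first $l$ letters of $I$.

**The space.** Let $W=w+n-1$. Consider tuples $x=(x_1,\dots,x_W)$ of $X$-valued random vectors on this finite probability space. We call the components *cells* and use the pairing $\sum_c\mathbb E\langle p_c,x_c\rangle$. Put

$$\bar\chi(x)=\frac1{HW}\sum_c\mathbb E\chi(x_c),\qquad[x]^2=\frac1{HW}\sum_c\mathbb E\|x_c\|^2.$$

Let $[x]_\infty^2$ be the largest contribution of $n+1$ consecutive cells to $[x]^2$.

The function $\bar\chi$ is $1$-strongly convex for $[\cdot]$. For a list of words $\mathbf I=(I_1,\dots,I_W)$, the tuple $u^{\mathbf I}=(U^{I_c})_c$ therefore satisfies

$$\bar\chi(u^{\mathbf I})=1,\qquad[u^{\mathbf I}]^2\le2,\qquad[u^{\mathbf I}]_\infty^2\le2(n+1)/W.$$

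Add one real coordinate $\beta_\iota$ for each label $\iota=(\mathbf I,i)$, $1\le i\le M$, and let $E$ be the space of pairs $y=(x,\beta)$. Fix a Euclidean norm on $X$ with $|\cdot|\le\|\cdot\|\le C_0|\cdot|$. On $E$, define

$$|y|^2=\frac1{HW}\sum_c\mathbb E|x_c|^2+|\beta|^2,\qquad\|y\|^2=\frac{[x]_\infty^2+\varepsilon^2|y|^2}{1+6\varepsilon}.$$

These norms are equivalent, with constants depending only on $\varepsilon$ and $C_0$.

**The mirror map.** Define

$$h_1(x,\beta)=\max\Big\{\bar\chi(x),\ \max_{\iota=(\mathbf I,i)}\big(\bar\chi(x-\beta_\iota u^{\mathbf I})+\beta_\iota\big)\Big\}+\frac\varepsilon2|\beta|^2.$$

Then $h_1(0)=0=\min h_1$ and $h_1(x,\beta)\ge\beta_\iota$. For $\iota=(\mathbf I,i)$, every piece of the maximum equals $1$ at $(u^{\mathbf I},e_\iota)$, so $h_1(u^{\mathbf I},e_\iota)=1+\varepsilon/2$.

The piece indexed by $\iota$, together with the quadratic term, is $1$-strongly convex for the norm

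$$n_\iota(y)^2=[x-\beta_\iota u^{\mathbf I}]^2+\varepsilon|\beta|^2.$$

For large $w$, the triangle and Cauchy–Schwarz inequalities give

$$[x]_\infty^2\le\Big(1+\frac{2(n+1)}{\varepsilon W}\Big)n_\iota(y)^2\le(1+\varepsilon)\,n_\iota(y)^2,\qquad|y|^2\le\Big(1+\frac3\varepsilon\Big)n_\iota(y)^2.$$

The same bounds hold for the first piece, with $u^{\mathbf I}$ replaced by $0$. Taking a maximum preserves strong convexity. Hence $h_1$ is $\frac{1+6\varepsilon}{1+5\varepsilon}$-strongly convex for $\|\cdot\|$.

Define $h$ by $h^*=h_1^*+\frac\eta2|\cdot|_*^2$. By norm equivalence, we can choose $\eta\in(0,\varepsilon]$, depending only on $\varepsilon$ and $C_0$, so that $h^*$ is $1$-smooth. Then $h$ is finite and $1$-strongly convex, and it is smooth with a constant independent of $w$ and $M$. Moreover, $0\le h\le h_1$ and $h^*(0,e_\iota)\le\eta/2<\delta$.

**The functionals.** For a list $\mathbf I$, let $p_k^0$ have the component $d_l^{I_c}/P$ in cell $c=k+n-l$, for $l=1,\dots,n$, and no other components. Then $\langle p_k^0,u^{\mathbf I}\rangle=1$.

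The difference $p_k^0-p_{k-1}^0$ is supported on $n+1$ consecutive cells. Its components are copies of $(d_l-d_{l-1})/P$, $l=1,\dots,n+1$. By Cauchy–Schwarz and (13), for large $w$,

$$\frac12\|p_k^0-p_{k-1}^0\|_*^2\le(1+6\varepsilon)\frac{HWV}{P^2}<\frac{(1+6\varepsilon)W}{4\theta_1}<\frac w{4\theta}.$$

Similarly, $\|p_k^0\|_*^2=O(w)$. For $\iota=(\mathbf I,i)$, put

$$\xi^0=(0,e_\iota),\qquad u=\frac{(u^{\mathbf I},e_\iota)}{1+\varepsilon}.$$

Convexity gives $h(u)\le1$, and $\langle p_k^0,u\rangle=\langle\xi^0,u\rangle=1/(1+\varepsilon)>1-\delta$. Thus, for a suitable $K$, all conditions in (10) on the functionals hold with margins independent of $M$.

**The strategy.** In round $k$, the strategy fixes the $l$-th letter of the word in cell $k+n-l$, for each $l$. Letters not covered by any round are fixed in advance.

Setting all $n$ new letters equal to $i$ gives $M$ candidates for $p_k^0$. They have a common Euclidean length, independent of $M$. They are pairwise orthogonal, because in each cell they are centered and independent conditionally on the earlier levels. Their squared projections on a given plane therefore sum to at most twice their common squared length.

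Hence one candidate has a projection of relative length at most $\sqrt{2/M}$ on the span of the two points shown. Select it, and subtract this projection to obtain $p_k$. After the last round, obtain $\xi$ in the same way from the $M$ orthonormal candidates $(0,e_{(\mathbf I,i)})$.

The corrections tend to zero as $M\to\infty$, uniformly over the points shown. The vector $u$ is bounded, and $h^*$ is Lipschitz on bounded sets, both uniformly in $M$. So (10) holds for large $M$. ∎

### C.2 Proof of the lower bound in Theorem 7

**The schedule.** Fix $0<\theta<\theta_*$ and $T'>T/\sqrt\theta$. With $v$ as in (4), define on $(0,T']$

$$R(t)=1-\frac{v(t)}{v(T')},\qquad F(t)=\frac1{v(t)v(T')}-\mu,\qquad G=F+\mu R=\frac{1-\mu v^2}{v\cdot v(T')}.$$

The functions $R$ and $F$ are decreasing, with $R(T')=0$ and $F(T')=1/\mathcal A(T')$. By (4),

$$\frac{2\sqrt{\dot R\dot F}}{G}=1. \tag{14}$$

For a partition $0<t_0<\dots<t_B=T'$, write $R_j,F_j,G_j$ for the values at $t_j$, and put

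$$\rho_j=R_{j-1}-R_j,\qquad\tau_j=2(1-2\delta)\frac{\sqrt{\theta\rho_j(F_{j-1}-F_j)}}{G_{j-1}}.$$

By (14), $\sum_j\tau_j$ tends to $(1-2\delta)\sqrt\theta\,(T'-t_0)$ as the partition is refined. We can therefore fix a partition such that $\sum_j\tau_j>T$ for all small $\delta>0$. Fix such a $\delta$, and let $w_j=\lfloor\tau_j/\sqrt s\rfloor$. For small $s$, we have $\sum_jw_j>N:=\lfloor T/\sqrt s\rfloor$.

**The geometry.** Let $(E_j,h_j)$ be given by Lemma 6 with $w=w_j$. On $E=\prod_jE_j$, put

$$\|y\|^2=\sum_j\rho_j\|y^j\|^2,\qquad h(y)=\sum_j\rho_jh_j(y^j),\qquad x_0=0.$$

The dual norm is given by $\|g\|_*^2=\sum_j\|g^j\|_*^2/\rho_j$. The function $h$ is $1$-strongly convex and $K$-smooth, with $K$ independent of $s$.

Put $s'=s/(1-s\mu K)$. The Cauchy–Schwarz inequality and (2), applied to $h$, give

$$\frac s2\big\|p+\mu(\nabla h(y)-\nabla h(x))\big\|_*^2\le\frac{s'}2\|p\|_*^2+\mu D_h(x,y) \tag{15}$$

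for all $p\in E^*$ and $x,y\in E$.

**The answers.** Fix a deterministic method, and append arbitrary queries so that there are $\sum_jw_j$ in total. Divide the queries into consecutive stages of lengths $w_1,\dots,w_B$.

At a query $y_k$ in stage $j$, show the $j$-th components of $y_{k-1}$ and $y_k$ to the $j$-th strategy, with $y_{-1}=0$. Call its response $p_k$. At the end of the stage, this strategy also returns $u_j$ and $\xi_j$. Define the affine function

$$\ell_k(y)=\Phi_k-\frac{G_{j-1}}{1-\delta}\langle p_k,y^j\rangle-\mu\sum_{i<j}\rho_i\langle\xi_i,y^i\rangle.$$

Here $\Phi_k=F_{j-1}$ at the first query of stage $j$. At its other queries,

$$\Phi_k=\Phi_{k-1}-\frac{s'}2\|\nabla\ell_k-\nabla\ell_{k-1}\|_*^2.$$

The answer $(f_k,g_k)$ is the value and gradient of $\ell_k+\mu h$ at $y_k$. Finally, set

$$x^*=(u_1,\dots,u_B),\qquad f^*=(1+\mu)\delta.$$

By (10b), $D_h(x^*,0)=h(x^*)\le\sum_j\rho_j\le1$.

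**The offsets.** By (10a), the total decrease of $\Phi_k$ within stage $j$ is at most

$$\frac{s'G_{j-1}^2w_j^2}{4\theta(1-\delta)^2\rho_j}\le\frac{s'}s\Big(\frac{1-2\delta}{1-\delta}\Big)^2(F_{j-1}-F_j).$$

For small $s$, this leaves a positive margin above $F_j$ that does not depend on $s$. Also by (10a), $s'\|\nabla\ell_k\|_*^2=O(\sqrt s)$ uniformly in $k$. The margin therefore covers the transition to the next stage. Consequently, for small $s$,

$$F_j\le\Phi_k\le F_{j-1}\ \text{ in stage }j,\qquad\Phi_{k-1}-\Phi_k\ge\frac{s'}2\|\nabla\ell_k-\nabla\ell_{k-1}\|_*^2\ \text{ for all }k\ge1. \tag{16}$$

**Verifying (5a).** The functionals $p_{k-1}$ and $p_k$ vanish at the relevant components of $y_{k-1}$. So does $\xi_j$ if $y_{k-1}$ ends stage $j$. Hence $(\ell_{k-1}-\ell_k)(y_{k-1})=\Phi_{k-1}-\Phi_k$, and

$$f_{k-1}-f_k-\langle g_k,y_{k-1}-y_k\rangle=\Phi_{k-1}-\Phi_k+\mu D_h(y_{k-1},y_k).$$

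Now (15) and (16) give (5a). Since $s'\ge s$, (16) also gives the analogue of (5a) for $f-\mu h$.

**Verifying (5b).** In stage $j$, properties (10b), (10c) and (16) yield

$$\ell_k(x^*)+\mu h(x^*)\le F_{j-1}-G_{j-1}+\mu R_{j-1}+\mu\delta=\mu\delta.$$

It follows that

$$f^*-f_k-\langle g_k,x^*-y_k\rangle\ge\delta+\mu D_h(x^*,y_k).$$

On the other hand, (15) gives

$$\frac s2\|g_k\|_*^2\le\frac{s'}2\|\nabla\ell_k+\mu\nabla h(x^*)\|_*^2+\mu D_h(x^*,y_k).$$

By (2), $\|\nabla h(x^*)\|_*^2\le2K$. The first term on the right is thus $O(\sqrt s)$, which is below $\delta$ for small $s$. This proves (5b).

**The final error.** Since $p_N$ vanishes at the relevant component of $y_N$, property (10c) gives $f_N\ge\Phi_N-\mu\delta$. By (16), for every method and all small $s$,

$$f_N-f^*\ge\frac1{\mathcal A(T')}-(1+2\mu)\delta.$$

Let $s\to0$, then $\delta\to0$, $T'\downarrow T/\sqrt\theta$ and $\theta\uparrow\theta_*$. We conclude that

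$$\liminf_{s\to0}\mathcal R_{\lfloor T/\sqrt s\rfloor}(s,\mu)\ge\frac1{\mathcal A(\gamma_*T)}.\qquad∎$$
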